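\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}

\title{The Statistical Value of Sample Reuse:\\
Sharp Uniform Laws under Gaussian Noise in Any Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case error in uniform laws of large numbers and in stochastic optimization when $n$ training samples are reused with fresh Gaussian noise, as in denoising score matching. The data have intrinsic dimension $d_*$ in $\R^d$, the noise has level $\sigma$, and the model has $s$ bounded derivatives. One formula covers all $n$, $\sigma$ and $d$, and its lower bound holds for every algorithm. It has the following consequences: 1) Under unlimited reuse, the ambient dimension enters only through $\min\{d,\sigma^{-2}\}$. 2) Once $n\geq\sigma^{-d_*}$, the best error that is uniform in $d$ is $\sigma^{\min\{s,s_*\}-d_*/2}n^{-1/2}$, where $s_*=d_*/4+3/2-O(1/d_*)$. Reuse therefore makes about $d_*/4$ derivatives useful in high dimension, against two when the noise is negligible. 3) For $2^k$ models, using only $m$ noise draws per sample adds $\sigma\sqrt{k/(nm)}$ to the uniform law, which is sharp for $k\leq d$. The main tool is a chaining inequality that combines frequency decompositions along data-dependent directions with a stopping rule.
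\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n\sim P_X$ be independent training samples in $\R^d$, each of which is reused with $m$ independent standard Gaussian vectors $Y_{i,j}$. We study objectives of the form
\begin{equation}\label{eq:g}
g_h(x,y)\coloneqq\langle h(x+\sigma y),\bar x\rangle\,,\qquad \bar x\coloneqq(1,x)\,,
\end{equation}
where $h$ ranges over a family $\mathcal H$ of smooth maps $\R^d\to\R^{d+1}$. This covers test functions $f(x+\sigma y)$ of the noised data. Up to a term that does not involve the model, it also covers the denoising score matching (DSM) loss $|\psi(x+\sigma y)-x|^2$ \cite{vincent,song}. The quantities of interest are
\begin{align*}
\text{\bf ULLN:}\qquad&\phi_{n,m}\coloneqq\sup_{h\in\mathcal H}\Big|\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g_h(X_i,Y_{i,j})-E_{P_X\times P_Y}[g_h]\Big|\,,\\
\text{\bf Stochastic Optimization:}\qquad&\mathrm{Ex}(\hat h)\coloneqq E_{P_X\times P_Y}[g_{\hat h}]-\inf_{h\in\mathcal H}E_{P_X\times P_Y}[g_h]\,.
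\end{align*}
Here ULLN stands for uniform law of large numbers, and $\hat h\in\mathcal H$ is the output of a learning algorithm. An empirical minimizer satisfies $\mathrm{Ex}(\hat h)\leq2\phi_{n,m}$. We allow $m=\infty$, which means that the inner average is replaced by $F_h(X_i)$, where
\[
F_h(x)\coloneqq E_{P_Y}[g_h(x,\cdot)]\,.
\]

Birrell \cite{birrell} considered such problems when the data have intrinsic dimension $d_*$ but the noise fills all of $\R^d$. For models with $k$ parameters and $s<d_*/2$ derivatives, he obtained a bound of order
\begin{equation}\label{eq:birrell}
\sqrt{k/(nm)}+\mathrm{polylog}(n)\,n^{-s/d_*}\,.
\end{equation}
The second term is the error that remains after unlimited reuse. It is the same term that one would obtain with no noise, and its constant depends on $d$. This leaves two questions. How much does reuse with Gaussian noise actually gain? Does it remove the ambient dimension from the error, or only from the exponent?

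We answer both by finding the true order of this term. Define
\begin{equation}\label{eq:kappa}
\kappa(a)\coloneqq\frac2{d_*}\sum_{i=2}^\infty(a-i)_+\,,\qquad d_\sigma\coloneqq\min\{d,\sigma^{-2}\}\,,
\end{equation}
so that $\kappa(a)=(a-1)(a-2)/d_*$ at the positive integers. The worst-case error after unlimited reuse is, up to logarithmic factors,
\begin{equation}\label{eq:Psi}
\Psi(n)\coloneqq\min_{a\in[2,\,d_*/2]}\;n^{-a/d_*}\,\sigma^{-(a-s)_+}\,d_\sigma^{\frac12\left(\kappa(a)-(a-s)_+\right)_+}\,.
\end{equation}
In words, one can have the rate $n^{-a/d_*}$ for any real $a\in[2,d_*/2]$, and the remaining factors are its price.

\subsection{Summary of the Main Results}

\begin{enumerate}
\item Theorem \ref{thm:chain} is a dimension-free bound on the Rademacher complexity of functions whose derivatives are controlled partly in operator norm and partly in Hilbert--Schmidt norm.
\item Theorem \ref{thm:upper} deduces the upper bound \eqref{eq:Psi}. It allows models of polynomial growth and data with unbounded support, under a single moment condition.
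\item Theorem \ref{thm:lower} shows that no algorithm improves on \eqref{eq:Psi}, however many noise draws it uses. This bound loses no logarithm.
\item Corollary \ref{cor:main} gives the resulting two-sided estimate in $n,m,k,\sigma$ and $d$, and identifies the smoothness threshold $s_*\approx d_*/4$.
\item Theorem \ref{thm:DSM} gives the minimax excess risk of DSM over smooth denoisers. It also replaces $n^{-s/d_*}$ by $n^{-1/2}$ in the DSM theorem of \cite{birrell}, under that theorem's own hypotheses.
\end{enumerate}

\subsection{Related Works}

The formulation of sample reuse that we use, and the splitting of the error into a data term and a Monte Carlo term, come from \cite{birrell0,birrell}. The exponent $s/d_*$ in \eqref{eq:birrell} derives from the entropy estimates of Kolmogorov and Tikhomirov \cite{KT}. The same local polynomial method underlies the intrinsic-dimension bounds for regression and for H\"older metrics in \cite{nakada,jiao,block}, whose constants depend on the ambient dimension. For Lipschitz test functions, covering numbers of the support are enough \cite{weed}.

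That Gaussian smoothing gives the rate $n^{-1/2}$ at fixed $\sigma$ and $d$ was shown by Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{goldfeld}. Stromme \cite{stromme} obtained parametric rates for entropic optimal transport that depend on a covering number at a single scale. These are the closest precedents for the $n^{-1/2}$ regime of \eqref{eq:Psi}. They do not describe how the smoothness of the model interacts with the noise level and the ambient dimension, which is our subject. Table \ref{table} summarizes the comparison.

\begin{table}[h]
\centering\footnotesize
\caption{Features captured by the closest bounds.}\label{table}
\begin{tabular}{|l|c|c|c|c|}
\hline
Result & Intrinsic dimension & Gain from smoothing & Gain from $s>1$ & Constants free of $d$\\
\hline\hline
Corollary \ref{cor:main} & yes & yes & yes & yes\\ \hline
Sample reuse \cite{birrell} & yes & no & yes & no\\ \hline
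Smoothed empirical measures \cite{goldfeld} & no & yes & no & no\\ \hline
Entropic transport \cite{stromme} & yes & yes & no & yes\\ \hline
\end{tabular}
\end{table}

Complete error analyses of diffusion models with suitably chosen networks appear in \cite{oko,azangulov,chakraborty}; in particular, \cite{azangulov} obtains score estimation rates free of the ambient dimension on smooth manifolds. We consider only the statistical error, but for an arbitrary smooth model class and under a covering condition alone.

Our proofs borrow several ideas. The upper bound uses Dudley's chaining and an expansion in the spirit of Bony's paraproducts \cite{bony}. Tensor norms between the operator and Hilbert--Schmidt norms are central to the moment inequalities of Lata{\l}a \cite{latala} and of Adamczak and Wolff \cite{AW}. The lower bound uses random sign tensors as in the Kahane--Salem--Zygmund inequality, the Sauer--Shelah lemma as in Elton's theorem \cite{elton}, and Assouad's method \cite{tsybakov}. To our knowledge, the stopping argument of Section \ref{sec:chain} and the dependence on $\sigma$ in \eqref{eq:Psi} are new.

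\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $\overline B_R$ for the closed ball of radius $R$ about $0$. The covering number $N(r,S)$ is the least number of closed balls of radius $r$, with arbitrary centers, that cover $S$. For derivatives, $\|\cdot\|$ is the induced (operator) norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. The derivative along a vector $v$ is $\partial_v$. With independent uniform signs $\varepsilon_i$, we set
\[
\Rad_n(\mathcal F)\coloneqq E_\varepsilon\sup_{F\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_iF(x_i)\Big|\,.
\]
All function classes are countable and have at most $2^k$ members, where $k\in\mathbb Z^+\cup\{\infty\}$. We put $n_0\coloneqq\min\{n,k\}$. In proofs we abbreviate $p\coloneqq d_*$.

\section{A Chaining Inequality via Directional Frequency Decompositions}\label{sec:chain}

In fixed dimension, a smooth function is analyzed by splitting it into frequency bands. In high dimension this is expensive, because smoothing at scale $u$ in every direction moves a point by $u\sqrt d$. We will instead smooth along the few directions that occur in the chain of approximations of each data point.

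\begin{assumption}\label{as:chain}
Let $d_*>4$, $a\in[2,d_*/2]$, $A\coloneqq\lceil a\rceil$, $\Lambda\geq1$, $C_1\geq1$ and $u\in(0,1]$. Suppose the following.
\begin{enumerate}
\item The points $x_1,\dots,x_n\in\overline B_\Lambda$ satisfy $N(2^{-\lambda}\Lambda,\{x_1,\dots,x_n\})\leq C_12^{\lambda d_*}$ for all $\lambda\in\mathbb Z^+$.
\item The function $B:[0,\infty)\to(0,\infty)$ satisfies $B(i)\leq B(i+1)\leq B(i)/u$ at the integers, and $\log B$ is affine between consecutive integers.
\item Every $F\in\mathcal F$ is $C^\infty$. On $\overline B_{\Lambda+A}$, for all unit vectors $e$ and all integers $0\leq i\leq A+1$ and $1\leq j<A$, it satisfies
\begin{equation}\label{eq:mixed}
|\partial_e^iF|\leq B(i)\,,\qquad\|D^j\partial_e^iF\|_{\HS}\leq u^{1-j}B(i+1)\,.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:chain}
Under Assumption \ref{as:chain}, there is a constant $C$, depending only on $d_*$ and $C_1$, such that
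\[
\Rad_n(\mathcal F)\leq C\Lambda^a\,B\big(a-\kappa(a)\big)\,u^{-\kappa(a)}\,n_0^{-a/d_*}\sqrt{n_0/n}\;\log^{2A}(2n/u)\,.
\]
\end{theorem}

\begin{remark}
The proof expands $F$ into terms with $A$ chaining increments, ordered from fine to coarse. The $j$ finest increments can be summed with cancellation using the Hilbert--Schmidt bound, provided that they enter linearly. Smoothing along an increment destroys this linearity. We therefore reveal frequencies one direction at a time, starting from the coarsest, and stop as soon as the term can be estimated cheaply.
\end{remark}

\subsection{Balancing the Estimates}

The next lemma guarantees that the procedure stops. Put $\alpha\coloneqq a-\kappa(a)$. Since $\kappa'(a)\leq2(a-1)/d_*<1$, the map $a\mapsto\alpha$ is increasing on $[2,d_*/2]$, and $2\leq\alpha\leq a$. For $0\leq l<A$ put $\theta_l\coloneqq\min\{1,a-l\}$. Then $\theta_l=1$ unless $l=A-1$, and $\sum_{l\geq j}\theta_l=a-j$ for $0\le j<A$.

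\begin{lemma}\label{lem:balance}
Let $\lambda_0\geq\dots\geq\lambda_{A-1}\geq0$ and $M_0\geq\dots\geq M_{A-1}\geq1$. With $\rho\coloneqq2^{-\sum_l\theta_l\lambda_l}$, define
\begin{equation}\label{eq:costs}
c_0\coloneqq\rho\,\sqrt{n_0}\,M_0^{-\alpha}\prod_{l\geq0}M_l^{\theta_l}\,,\qquad
c_j\coloneqq\rho\,2^{\lambda_jd_*/2}\,u^{1-j}M_j^{1-\alpha}\prod_{l\geq j}M_l^{\theta_l}\quad(1\leq j<A)\,.
\end{equation}
Then $\min_jc_j\leq\Gamma\coloneqq u^{-\kappa(a)}n_0^{1/2-a/d_*}$.
\end{lemma}

\begin{proof}
Take the weights $w_0=1-2a/p$, $w_1=4/p$, and $w_j=2\theta_j/p$ for $2\leq j<A$. They are nonnegative, sum to $1$, and satisfy $\sum_{j\geq1}(j-1)w_j=\kappa(a)$. Let $W_l=w_0+\dots+w_l$. Then
\[
\min_jc_j\leq\prod_jc_j^{w_j}=2^{\lambda_1-\lambda_0}\,\Gamma\prod_lM_l^{\eta_l}\,,
\]
where $\eta_0=(1-\alpha)w_0$ and $\eta_l=\theta_lW_l-(\alpha-1)w_l$ for $l\geq1$. These exponents sum to zero, because
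\[
\sum_l\eta_l=\sum_jw_j(a-j)-\alpha+(1-w_0)=a-\kappa(a)-\alpha\,.
\]
We have $\eta_0\leq0$. For $l\geq1$ the ratio $\eta_l/\theta_l$ is nondecreasing, since $W_l$ is nondecreasing and $w_l/\theta_l$ is nonincreasing. Hence there is $l_0$ with $\eta_l\leq0$ for $l\leq l_0$ and $\eta_l\geq0$ for $l>l_0$. As $M_l$ is nonincreasing, $\prod_lM_l^{\eta_l}\leq\prod_lM_{l_0}^{\eta_l}=1$. Finally, $\lambda_1\leq\lambda_0$.
\end{proof}

\subsection{Proof of the Chaining Inequality}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
\emph{Step 1: the chains.} Let $L=\lceil\log_2(2n)\rceil$ and $r_\lambda=2^{-\lambda}\Lambda$. For $1\leq\lambda\leq L$, choose a $2r_\lambda$-net $\mathcal N_\lambda$ of the sample that consists of at most $C_12^{\lambda p}$ sample points. Put $\mathcal N_0=\{0\}$.

Replacing each $x_i$ by a nearest point of $\mathcal N_L$ changes $\Rad_n$ by at most $2r_LB(1)\leq\Lambda B(\alpha)/n$, which is within the claimed bound. We may thus assume that $x_i\in\mathcal N_L$. For $x\in\mathcal N_L$ let $\pi_Lx=x$, and let $\pi_{\lambda-1}x$ be the point of $\mathcal N_{\lambda-1}$ nearest to $\pi_\lambda x$, with a fixed rule for ties. Put $\pi_{-1}x=0$ and $v_\lambda=\pi_\lambda x-\pi_{\lambda-1}x$. Then $|v_\lambda|\leq4r_\lambda$, and $\pi_\lambda x$ determines all coarser points and the increments $v_1,\dots,v_\lambda$.

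\emph{Step 2: expansion into elementary terms.} Given levels $L\geq\lambda_0\geq\dots\geq\lambda_{A-1}\geq0$ and $t\in[0,1]$, define
\[
\mathcal D_lG\coloneqq\begin{cases}
G&\text{if }\lambda_l=0,\\
\partial_{v_{\lambda_l}}G&\text{if }\lambda_l\geq1\text{ and }l\leq A-2,\\
G(\cdot+tv_{\lambda_l})-G&\text{if }\lambda_l\geq1\text{ and }l=A-1.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:expansion}
F(x)=\sum_{\boldsymbol\lambda}\int_0^1(\mathcal D_0\cdots\mathcal D_{A-1}F)(\pi_{\lambda_{A-1}-1}x)\,\nu_{\boldsymbol\lambda}(dt)\,,
\end{equation}
where the measures $\nu_{\boldsymbol\lambda}$ have mass at most $C$ and do not depend on $F$ or $x$.

To see this, let $T_\lambda$ be the Taylor polynomial of $F$ of degree $A-1$ at $\pi_\lambda x$. Then $F(x)=T_0(x)+\sum_{\lambda=1}^L(T_\lambda-T_{\lambda-1})(x)$. Substituting $x=\sum_\lambda v_\lambda$ in $T_0(x)$ gives the terms of \eqref{eq:expansion} with $\lambda_{A-1}=0$. Next, expand $T_\lambda-T_{\lambda-1}$ about $\pi_\lambda x$. Its $j$th derivative there is
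\[
\Phi(1)-\sum_{i'=0}^{i}\frac{\Phi^{(i')}(0)}{i'!}=\int_0^1\big(\Phi^{(i)}(t)-\Phi^{(i)}(0)\big)\,\nu_i(dt)\,.
\]
Here $\Phi(t)=D^jF(\pi_{\lambda-1}x+tv_\lambda)$, $i=A-1-j$, $\nu_0=\delta_1$, and $\nu_i(dt)=(1-t)^{i-1}dt/(i-1)!$ for $i\geq1$. Applying this tensor to $j$ copies of $x-\pi_\lambda x=\sum_{\lambda'>\lambda}v_{\lambda'}$ gives the terms with $\lambda_{A-1}=\lambda$. This proves \eqref{eq:expansion}.

There are at most $(L+1)^A$ choices of $\boldsymbol\lambda$. It therefore suffices to fix $\boldsymbol\lambda$ and $t$, and to bound the Rademacher complexity of the integrand by
\begin{equation}\label{eq:target}
C\Lambda^aB(\alpha)\,\Gamma\,n^{-1/2}\log^A(2/u)\,.
\end{equation}

\emph{Step 3: directional frequencies.} Fix $\varphi\in C_c^\infty((-1,1))$ with integral $1$ and with vanishing moments of orders $1,\dots,A$. Put $\varphi_1=\varphi$, and
\[
\varphi_\xi(y)=\xi\varphi(\xi y)-\tfrac\xi2\varphi(\xi y/2)\,,\qquad\xi=2,4,8,\dots
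\]
If $\lambda_l\geq1$, let $e_l$ be the unit vector along $v_{\lambda_l}$ (a fixed unit vector if $v_{\lambda_l}=0$), and define
\[
\Delta_{l,\xi}G(z)\coloneqq\int\varphi_\xi(y)\,G(z+ye_l)\,dy\,.
\]
If $\lambda_l=0$, put $\Delta_{l,1}=I$ and $\Delta_{l,\xi}=0$ for $\xi\geq2$. In both cases $\sum_\xi\Delta_{l,\xi}=I$ on smooth functions. For fixed $x$, all the operators $\mathcal D_l$ and $\Delta_{l',\xi}$ commute.

For smooth $G$ with values in a Euclidean space, we have
\begin{align}
|\Delta_{l,\xi}\mathcal D_lG|&\leq C(r_{\lambda_l}\xi)^{\theta_l}\sup|G|\,,\label{eq:LP1}\\
|\Delta_{l,\xi}\mathcal D_lG|&\leq C(r_{\lambda_l}\xi)^{\theta_l}\,\xi^{-i}\sup|\partial_{e_l}^iG|\qquad(\lambda_l\geq1,\ \xi\geq2,\ 0\leq i\leq A+1)\,,\label{eq:LP2}
\end{align}
where the suprema are over the segment visited by the operator. If $\lambda_l=0$, then \eqref{eq:LP1} holds because $r_0\geq1$. If $\mathcal D_l$ is a derivative, the operator integrates against $-|v_{\lambda_l}|\varphi_\xi'$. This kernel has $L^1$ norm at most $Cr_{\lambda_l}\xi$ and support in $[-2/\xi,2/\xi]$. For $\xi\geq2$ it annihilates polynomials of degree at most $A$, so Taylor's theorem gives \eqref{eq:LP2}. If $\mathcal D_l$ is a difference, we may treat it as two translations or as an integral of derivatives. This gives both bounds with the factor $\min\{1,r_{\lambda_l}\xi\}\leq(r_{\lambda_l}\xi)^{\theta_l}$. Each $\Delta_{l,\xi}$ moves the argument by at most $1$, so every point visited below lies in $\overline B_{\Lambda+A}$.

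\emph{Step 4: the stopping rule.} Given dyadic frequencies $(\xi_0,\dots,\xi_{A-1})$, let $M_j=\max_{l\geq j}\xi_l$ and define $c_j$ by \eqref{eq:costs}. By Lemma \ref{lem:balance}, there is a largest $j$ with $c_j\leq\Gamma$. Whether this index equals $j$ depends only on $(\xi_j,\dots,\xi_{A-1})$. Let $\Sigma_j$ be the set of such tuples for which it does. Summing out the frequencies $\xi_0,\dots,\xi_{j-1}$ gives
\begin{equation}\label{eq:stop}
I=\sum_{j=0}^{A-1}\ \sum_{(\xi_j,\dots,\xi_{A-1})\in\Sigma_j}\Delta_{j,\xi_j}\cdots\Delta_{A-1,\xi_{A-1}}\,.
\end{equation}
The rearrangement is valid because $\Delta_{0,\xi_0}\cdots\Delta_{A-1,\xi_{A-1}}G=O(1/M_0)$ for smooth $G$, which is summable. The sets $\Sigma_j$ do not depend on $F$ or $x$.

\emph{Step 5: estimating the pieces.} Insert \eqref{eq:stop} into the integrand of \eqref{eq:expansion}, and consider one piece with $j\geq1$. Let $j'\leq j$ be the number of indices $l<j$ with $\lambda_l\geq1$. The piece equals $\langle\Theta_F,V(x)\rangle$, where
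\[
V(x)=v_{\lambda_0}\otimes\dots\otimes v_{\lambda_{j'-1}}\,,\qquad
\Theta_F=\Big(\prod_{l\geq j}\Delta_{l,\xi_l}\mathcal D_l\Big)D^{j'}F\,(\pi_{\lambda_{A-1}-1}x)\,.
\]
The tensor $V(x)$ does not depend on $F$, and $\|V(x)\|_{\HS}\leq C\prod_{l<j}r_{\lambda_l}$. The tensor $\Theta_F$ depends on $x$ only through $\pi_{\lambda_j}x$.

Apply \eqref{eq:LP2} for one index $l\geq j$ with $\xi_l=M_j$, and \eqref{eq:LP1} for the others. If $M_j=1$, use only \eqref{eq:LP1}. Since $u\leq1$ and $B$ is nondecreasing, \eqref{eq:mixed} gives
\[
\|\Theta_F\|_{\HS}\leq Cu^{1-j}\prod_{l\geq j}(r_{\lambda_l}M_l)^{\theta_l}\min_{0\leq i\leq A+1}B(i+1)M_j^{-i}\,.
\]
As $\log B$ is affine between integers, the minimum is unchanged if $i$ ranges over the reals. The choices $i=\alpha-1$ and $i=\alpha$ bound it by $B(\alpha)M_j^{1-\alpha}\min\{1,(uM_j)^{-1}\}$.

Group the sample according to the value $z$ of $\pi_{\lambda_j}x_i$, and let $n_z$ be the size of the group. By orthogonality of the signs and the Cauchy--Schwarz inequality,
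\[
\sum_zE_\varepsilon\Big\|\sum_{i:\,\pi_{\lambda_j}x_i=z}\varepsilon_iV(x_i)\Big\|_{\HS}
\leq C\prod_{l<j}r_{\lambda_l}\sum_z\sqrt{n_z}\leq C\sqrt n\,2^{\lambda_jp/2}\prod_{l<j}r_{\lambda_l}\,.
\]
Since $\prod_lr_{\lambda_l}^{\theta_l}=\Lambda^a\rho$, the piece has Rademacher complexity at most
\begin{equation}\label{eq:piece}
C\Lambda^aB(\alpha)\,c_j\,n^{-1/2}\min\{1,(uM_j)^{-1}\}\,.
\end{equation}

A piece with $j=0$ is bounded in absolute value by $C\prod_l(r_{\lambda_l}M_l)^{\theta_l}\min_iB(i)M_0^{-i}$, by the same argument and the first inequality in \eqref{eq:mixed}. Here we take $i=\alpha$ and $i=\alpha+1$. A family of at most $2^k$ functions bounded by $1$ has $\Rad_n\leq2\sqrt{n_0/n}$, by the sub-Gaussian maximal inequality. Hence \eqref{eq:piece} also holds for $j=0$.

On $\Sigma_j$ we have $c_j\leq\Gamma$. At most $A(i+1)^{A-1}$ tuples have $M_j=2^i$, so the factors $\min\{1,(uM_j)^{-1}\}$ sum to at most $C\log^A(2/u)$. This proves \eqref{eq:target}.
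\end{proof}

\section{ULLN and Stochastic Optimization}\label{sec:ULLN}

We now return to the objectives \eqref{eq:g}. The covering condition below is that of \cite{birrell}.

\begin{assumption}\label{as:main}
Let $s\geq2$ and $d\geq2$ be integers, and let $d_*>4$, $\gamma\geq0$, $C_*\geq4$ and $\sigma\in(0,1]$. Suppose the following.
\begin{enumerate}
\item The distribution $P_X$ satisfies $\E|X|^{d_*+2\gamma+3}\leq C_*$, and is concentrated on a measurable set $\mathcal X_*$ with
\begin{equation}\label{eq:cover}
N(r,\mathcal X_*\cap\overline B_R)\leq(1+C_*R/r)^{d_*}\qquad\text{for all }r,R>0\,.
\end{equation}
\item Every $h\in\mathcal H$ is $C^s$, and for $0\leq i\leq s$,
\[
\|D^ih(z)\|\leq\omega(z)\coloneqq\Big(1+\frac{|z|}{1+\sigma\sqrt d}\Big)^\gamma\,.
\]
\end{enumerate}
\end{assumption}

The weight $\omega$ is of order one at a typical noised sample, and $\gamma=0$ corresponds to bounded derivatives. From now on, $c$ and $C$ denote positive constants that depend only on $s,d_*,\gamma$ and $C_*$. In particular, they do not depend on $n,m,k,\sigma$ or $d$. We write
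\[
\Psi_{n,k}\coloneqq\sqrt{n_0/n}\;\Psi(n_0)\,,\qquad\mathcal L\coloneqq\log^{d_*+3}(2n/\sigma)\,.
\]
In the overparameterized regime $k\geq n$, we simply have $\Psi_{n,k}=\Psi(n)$.

\subsection{ULLN Mean Bounds}

Let $S_tG(x)\coloneqq\E[G(x+\sqrt tY)]$ with $Y\sim N(0,I_d)$, so that $F_h(x)=\langle S_{\sigma^2}h(x),\bar x\rangle$. We first show that integrating out the noise produces the mixed bounds \eqref{eq:mixed}.

\begin{lemma}\label{lem:gauss}
Under Assumption \ref{as:main}, $F_h$ is a sum of at most $C\log(2/\sigma)$ functions, each of which depends linearly on $h$ and has an associated scale $u\in[\sigma,1]$. The scales do not depend on $h$. If $\sigma^2d\geq1$ then $u=\sigma$, and otherwise $u^2d\leq2$. For every $\Lambda\geq1$ and $A\leq\lceil d_*/2\rceil$, the summand with scale $u$ satisfies \eqref{eq:mixed} on $\overline B_{\Lambda+A}$ with
\begin{equation}\label{eq:B}
B(t)=C\Lambda^{\gamma+1}\min\{1,u\sqrt d\}^{(s-t)_+}\,u^{-(t-s)_+}\,.
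\end{equation}
\end{lemma}

\begin{proof}
Let $\|G\|_\omega=\sup_z\|G(z)\|/\omega(z)$, and let $t\leq\max\{\sigma^2,2/d\}$. We have $\omega(z+y)\leq\omega(z)\omega(y)$ and $\omega(\sqrt tY)\leq(1+\sqrt2|Y|/\sqrt d)^\gamma$. The moments of $|Y|/\sqrt d$ are bounded uniformly in $d$. Hence
\begin{equation}\label{eq:heat}
\|S_tG\|_\omega\leq C\|G\|_\omega\,,\qquad\|(I-S_t)G\|_\omega\leq C\sqrt{td}\,\|DG\|_\omega\,.
\end{equation}
Suppose that $G$ takes values in a Euclidean space. For a multi-index $\beta$ we have $\partial^\beta S_tG(x)=t^{-|\beta|/2}\E[G(x+\sqrt tY)\mathrm{He}_\beta(Y)]$, and the Hermite polynomials $\mathrm{He}_\beta/\sqrt{\beta!}$ are orthonormal. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|D^jS_tG(x)\|_{\HS}^2=\sum_{|\beta|=j}\frac{j!}{\beta!}|\partial^\beta S_tG(x)|^2\leq j!\,t^{-j}\,\E|G(x+\sqrt tY)|^2\leq Cj!\,t^{-j}\omega(x)^2\|G\|_\omega^2\,.
\end{equation}

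We claim that $S_{\sigma^2}h$ is a sum of terms $S_{u^2}\tilde h$, with scales $u$ as in the statement, for which
\begin{equation}\label{eq:htilde}
\|D^i\tilde h\|_\omega\leq C\min\{1,u\sqrt d\}^{s-i}\,,\qquad0\leq i\leq s\,.
\end{equation}
If $\sigma^2d\geq1$, take $\tilde h=h$. Otherwise put $t_\nu=2^\nu\sigma^2$ and $U_\nu=(I-S_{t_\nu})^s$, and let $J$ be the first index with $t_Jd\geq1$. Then
\[
I=U_0+\sum_{\nu<J}\big((I+S_{t_\nu})^s-I\big)U_\nu+(I-U_J)\,.
\]
Apply this identity to $S_{\sigma^2}h$. The first term contains the factor $S_{t_0}$. The polynomials $(1+y)^s-1$ and $1-(1-y)^s$ are divisible by $y$, so the other terms contain the factors $S_{t_\nu}$ and $S_{t_J}$, respectively. After removing these factors, \eqref{eq:heat} gives \eqref{eq:htilde}.

Fix one term $H=S_{u^2}\tilde h$, and let $B_0$ denote \eqref{eq:B} without the factor $C\Lambda^{\gamma+1}$. Write $H=S_{u^2/2}h'$ with $h'=S_{u^2/2}\tilde h$. Then $\|D^ih'\|_\omega\leq CB_0(i)$ for $i\leq A+2$. For $i\leq s$ this follows from \eqref{eq:heat}. For $i>s$ it follows from \eqref{eq:bessel}, applied to the directional derivatives of $\tilde h$ of order $s$.

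The corresponding summand is $F(x)=\langle H(x),\bar x\rangle$, and
\[
\partial_e^iF=\langle\partial_e^iH,\bar x\rangle+i\,\langle\partial_e^{i-1}H,(0,e)\rangle\,.
\]
This gives the first bound in \eqref{eq:mixed}. Applying $D^j$ produces terms of two kinds. The first kind is $D^j\langle\partial_e^{i'}H,v\rangle$, where $i'\in\{i-1,i\}$ and the vector $v$, of length at most $|\bar x|$, is held fixed. By \eqref{eq:bessel} with $j-1$ derivatives and $G=\nabla\langle\partial_e^{i'}h',v\rangle$, its Hilbert--Schmidt norm is at most $Cu^{1-j}B_0(i+1)|\bar x|\omega(x)$. In the second kind, one derivative falls on $\bar x$. Such a term has norm at most $\|D^{j-1}\partial_e^iH\|_{\HS}\leq Cu^{1-j}B_0(i)\omega(x)$, by \eqref{eq:bessel} with $G=\partial_e^ih'$. Finally, $|\bar x|\omega(x)\leq C\Lambda^{\gamma+1}$ on $\overline B_{\Lambda+A}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:main},
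\begin{equation}\label{eq:upper1}
\E[\phi_{n,\infty}]\leq2\,\E\big[\Rad_n(\{F_h:h\in\mathcal H\})\big]\leq C\mathcal L\,\Psi_{n,k}\,.
\end{equation}
If $\gamma=0$, then for every finite $m$,
\begin{equation}\label{eq:upper2}
\E[\phi_{n,m}]\leq C\mathcal L\,\Psi_{n,k}+C\min\Big\{1,\ \sigma\sqrt{\frac k{nm}}\Big\}\,.
\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq:upper1} holds with $k=\infty$. It needs no capacity control beyond the derivative bounds.
\end{remark}

\begin{proof}
The first inequality is symmetrization. For the second, fix $a\in[2,p/2]$ and write $\kappa=\kappa(a)$ and $\alpha=a-\kappa$. Split $\R^d$ into $\overline B_1$ (index $\nu=0$) and the shells $\overline B_{2^\nu}\setminus\overline B_{2^{\nu-1}}$, $\nu\geq1$. Let $n_\nu$ be the number of samples in the $\nu$th region. By \eqref{eq:cover}, these samples satisfy item 1 of Assumption \ref{as:chain} with $\Lambda=2^\nu$ and $C_1=(1+C_*)^p$. The function \eqref{eq:B} satisfies item 2.

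Apply Theorem \ref{thm:chain} to each region and to each summand in Lemma \ref{lem:gauss}. Since $2A+1\leq p+3$, we obtain
\[
\Rad_n(\{F_h\})\leq C\mathcal L\,K\,n_0^{1/2-a/p}\sum_{\nu\geq0}2^{\nu(p/2+\gamma+1)}\frac{\sqrt{n_\nu}}n\,,
\]
where
\[
K\coloneqq\max_u\ \min\{1,u\sqrt d\}^{(s-\alpha)_+}\,u^{-(\alpha-s)_+-\kappa}\,.
\]
Markov's inequality gives $\E\sqrt{n_\nu}\leq C\sqrt n\,2^{-\nu(p/2+\gamma+3/2)}$, so the sum has mean at most $Cn^{-1/2}$. To bound $K$, we distinguish four cases.
\begin{itemize}
\item If $\alpha\geq s$, then $\kappa\leq a-s$ and $K\leq\sigma^{-(a-s)}$.
\item If $\alpha<s$ and $\sigma^2d\geq1$, then $K=\sigma^{-\kappa}$.
\item If $\alpha<s\leq a$ and $\sigma^2d<1$, then $K\leq d^{(s-\alpha)/2}\max_uu^{s-a}\leq d^{(\kappa-(a-s))/2}\sigma^{-(a-s)}$.
\item If $a<s$ and $\sigma^2d<1$, then $K\leq d^{(s-\alpha)/2}\max_uu^{s-a}\leq Cd^{\kappa/2}$.
\end{itemize}
In each case $K\leq C\sigma^{-(a-s)_+}d_\sigma^{(\kappa-(a-s)_+)_+/2}$. Minimizing over $a$ proves \eqref{eq:upper1}.

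Now let $\gamma=0$ and condition on the $X_i$. The quantity $\frac1{nm}\sum_{i,j}(g_h(X_i,Y_{i,j})-F_h(X_i))$ is a centered function of the Gaussian variables. Its squared Lipschitz constant is at most $\frac{\sigma^2}{nm}\cdot\frac1n\sum_i|\bar X_i|^2$. By Gaussian concentration and the maximal inequality \cite{BLM}, the supremum over $h$ of its absolute value has mean at most $C\sigma\sqrt{k/(nm)}$. This mean is also at most $2\E|\bar X|$. This proves \eqref{eq:upper2}.
\end{proof}

\subsection{Lower Bounds for Stochastic Optimization Problems}

Noise of level $\sigma$ has length about $\sigma\sqrt q$ in $\R^q$. A multilinear form on $\R^q$ that is cut off at a radius $R\geq\sigma\sqrt q$ therefore survives the smoothing. The following lemma, proved in Appendix \ref{app:shatter}, uses such forms to shatter a large set of low intrinsic dimension.

\begin{lemma}\label{lem:shatter}
Let $p=d_*\geq5$ and $1\leq b\leq p/2-1$ be integers, and let $d\geq3p$. Let $q,R,M$ be real numbers with
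\[
1\leq q\leq d\,,\qquad\sigma\sqrt q\leq R\leq1\,,\qquad q^{b-1}\leq M\leq q^b\,.
\]
Then there are at least $c\,MR^{-p}$ pairs of points $x_i^\pm\in\overline B_1$, all distinct, with the following properties.
\begin{enumerate}
\item Their first two coordinates are $(1/2,0)$, and they form a set satisfying \eqref{eq:cover} with $C_*=4$.
\item For each choice of signs $\epsilon_i$ there is a smooth $f_\epsilon:\R^d\to\R$, with $\|D^jf_\epsilon\|\leq1$ for $0\leq j\leq s$, such that
\[
S_{\sigma^2}f_\epsilon(x_i^\pm)=\pm\mu\epsilon_i\,,\qquad\mu\coloneqq c\,R^sM^{-(b+1)/p}q^{\kappa(b+1)/2}\,.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $d_*\geq5$ and $s\geq2$ be integers, $d\geq3d_*$ and $\sigma\in(0,1]$. For all $n$ and $k$, there is a class $\mathcal H$ of at most $2^{n_0}$ maps $h=(f,0)$, and a finite family $\mathcal P$ of distributions on $\overline B_1$, that satisfy Assumption \ref{as:main} with $\gamma=0$ and for which
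\[
\inf_{\hat h}\ \max_{P_X\in\mathcal P}\ \E[\mathrm{Ex}(\hat h)]\geq c\,\Psi_{n,k}\,.
\]
The infimum is over all $\mathcal H$-valued functions of $X_1,\dots,X_n$ and of arbitrary independent randomness.
\end{theorem}

\begin{proof}
\emph{Choice of parameters.} For $a\in[0,p/2]$ define
\[
\Pi(a;N,R,q)\coloneqq\sqrt{N/n_0}\;R^s\,(NR^p)^{-a/p}\,q^{\kappa(a)/2}
\]
on the region $1\leq N\leq n_0$, $1\leq q\leq d$, $\sigma\sqrt q\leq R\leq1$. For fixed $a$, the maximum is attained at $N=n_0$, with $R=1$ if $a\leq s$ and $R=\sigma\sqrt q$ otherwise, and with $q\in\{1,d_\sigma\}$. Its value is the expression minimized in \eqref{eq:Psi}, with $n_0$ in place of $n$. For $a\leq2$ this value is $n_0^{-a/p}$, so the minimum over $[0,p/2]$ is $\Psi(n_0)$.

The function $\log\Pi$ is convex in $a$. It is affine in $(\log N,\log R,\log q)$, which ranges over a compact polytope. By the minimax theorem, there is a triple $(N,R,q)$ with $\Pi(a;N,R,q)\geq\Psi(n_0)$ for every $a\in[0,p/2]$. Put $M=NR^p$ and $b_*=\lceil p/2\rceil-2\geq1$. There are three cases.
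\begin{itemize}
\item If $M\leq1$, we use $a=0$, and apply Lemma \ref{lem:shatter} with this $R$ and with $b,q,M$ all replaced by $1$.
\item If $1<M\leq q^{b_*}$, we choose $1\leq b\leq b_*$ with $q^{b-1}\leq M\leq q^b$, use $a=b+1$, and apply the lemma.
\item If $M>q^{b_*}$, we decrease $N$ until $M=q^{b_*}$. This does not change $\Pi(p/2;N,R,q)$. Afterwards $\Pi$ is constant in $a$ on $[b_*+1,p/2]$, because $\kappa$ has slope $2b_*/p$ there. We use $a=b_*+1$ and apply the lemma with $b=b_*$.
\end{itemize}
In every case we get at least $cN$ pairs. After discarding some of them, we have $N_0$ pairs with
\begin{equation}\label{eq:margin}
1\leq N_0\leq n_0\,,\qquad\mu\sqrt{N_0/n}\geq c\,\Psi_{n,k}\,.
\end{equation}

\emph{Testing argument.} Let $\mathcal H=\{(f_\epsilon,0):\epsilon\in\{\pm1\}^{N_0}\}$ and $\delta=\frac14\sqrt{N_0/n}$. For $\tau\in\{\pm1\}^{N_0}$, let $P_\tau$ give mass $(1\mp\delta\tau_i)/(2N_0)$ to $x_i^\pm$. Under $P_\tau$, the risk of $f_\epsilon$ is $-\frac{\mu\delta}{N_0}\sum_i\epsilon_i\tau_i$. Its excess risk is thus $\frac{2\mu\delta}{N_0}\#\{i:\epsilon_i\neq\tau_i\}$. If $\tau$ and $\tau'$ differ in one coordinate, then
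\[
\mathrm{KL}(P_\tau^n\,\|\,P_{\tau'}^n)=\frac{n\delta}{N_0}\log\frac{1+\delta}{1-\delta}\leq\frac{3n\delta^2}{N_0}=\frac3{16}\,.
\]
By Pinsker's inequality, the total variation distance is less than $1/2$. For uniformly random $\tau$, every algorithm therefore errs in each coordinate with probability at least $1/4$. Its expected excess risk is at least $\mu\delta/2$, and \eqref{eq:margin} completes the proof.
\end{proof}

\subsection{The Sharp Rate}

Let $\mathcal E$ be the supremum of $\E[\phi_{n,m}]$ over all $P_X$ and $\mathcal H$ that satisfy Assumption \ref{as:main} with $\gamma=0$ and $|\mathcal H|\leq2^k$.

\begin{corollary}\label{cor:main}
Let $d_*\geq5$ be an integer and $d\geq3d_*$. For all $n,m,k$ and $\sigma\in(0,1]$,
\begin{equation}\label{eq:main}
c\,\Psi_{n,k}+c\min\Big\{1,\ \sigma\sqrt{\frac{\min\{k,d\}}{nm}}\Big\}\ \leq\ \mathcal E\ \leq\ C\mathcal L\,\Psi_{n,k}+C\min\Big\{1,\ \sigma\sqrt{\frac k{nm}}\Big\}\,,
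\end{equation}
where the terms containing $m$ are omitted if $m=\infty$. If $d\geq\sigma^{-2}$, then
\begin{equation}\label{eq:regimes}
\Psi(n)=\begin{cases}
n^{-2/d_*}&\text{for }\sigma\leq n^{-1/2},\\[2pt]
\sigma^{\min\{s,s_*\}-d_*/2}\,n^{-1/2}&\text{for }\sigma\geq n^{-1/d_*},
\end{cases}
\end{equation}
where $s_*=\frac{d_*}4+\frac32-\frac2{d_*}$ for even $d_*$, and $s_*=\frac{d_*}4+\frac32-\frac9{4d_*}$ for odd $d_*$.
\end{corollary}

\begin{remark}
Let $s\leq d_*/2$ and $k\geq n$, and ignore logarithms.
1) For bounded $d$, the error after unlimited reuse is $\min\{n^{-s/d_*},\sigma^{s-d_*/2}n^{-1/2}\}$. The second term of \eqref{eq:birrell} is thus sharp only for $n\lesssim\sigma^{-d_*}$.
2) At the crossover $\sigma=n^{-1/d_*}$, the worst error over all $d$ is $n^{-\min\{s,s_*\}/d_*}$. With negligible noise it is $n^{-2/d_*}$. An amount of noise that gains nothing in bounded dimension therefore raises the useful smoothness in high dimension from $2$ to $s_*$.
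3) For $n\geq\sigma^{-d_*}$, the bounded-dimension rate holds uniformly in $d$ if and only if $s\leq s_*$.
4) If $n\geq\sigma^{-d_*}$ and $d\geq\max\{k,\sigma^{-2}\}$, the number of noise draws per sample needed for $\mathcal E$ to reach its limiting order is $1+k\,\sigma^{d_*+2-2\min\{s,s_*\}}$, provided that this limit is below a small constant.
\end{remark}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Applying Theorem \ref{thm:lower} to an empirical minimizer gives $\mathcal E\geq c\,\Psi_{n,k}$.

For the other lower bound, put $k_1=\min\{k,d\}$, $N=nm$ and $t=\min\{1,\sigma\sqrt{k_1/N}\}$. Define $\eta\leq1$ by $\eta\sigma\sqrt{k_1/N}=t$. Take $P_X=\delta_0$ and $f_\theta(z)=\sin(\eta\langle\theta,z\rangle)$, where $\theta\in\{\pm k_1^{-1/2}\}^{k_1}$ acts on the first $k_1$ coordinates. All of these functions have population mean zero.

Let $\hat\theta$ have the same signs as the average $\overline Y$ of the $N$ noise vectors. Then $\eta\sigma\langle\hat\theta,\overline Y\rangle=tU$, where $U$ is an average of $k_1$ absolute values of standard Gaussians. We have $\E U=\sqrt{2/\pi}$ and $\E U^3\leq2\sqrt{2/\pi}$. Each $Y_{i,j}-\overline Y$ is independent of $\overline Y$, so
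\[
\E f_{\hat\theta}(\sigma Y_{i,j})=e^{-\eta^2\sigma^2(1-1/N)/2}\,\E\sin(tU)\geq e^{-1/2}\big(t\,\E U-t^3\,\E U^3/6\big)\geq0.3\,t\,.
\]
Hence $\mathcal E\geq0.3\,t$. Averaging the two lower bounds gives \eqref{eq:main}.

If $d\geq\sigma^{-2}$, then
\[
\Psi(n)=\min_a\ n^{-a/p}\sigma^{-\max\{a-s,\kappa(a)\}}=\min_a\ (n\sigma^p)^{-a/p}\,\sigma^{\min\{s,\,a-\kappa(a)\}}\,.
\]
For $\sigma\leq n^{-1/2}$, the inequality $\kappa(a)\geq2(a-2)/p$ shows that the minimum is at $a=2$. For $n\sigma^p\geq1$, both factors in the last expression are nonincreasing in $a$, so the minimum is at $a=p/2$. Evaluating $s_*=p/2-\kappa(p/2)$ from \eqref{eq:kappa} gives the stated values.
\end{proof}

\section{Application to Score-Based Generative Models}\label{sec:DSM}

At noise level $\sigma$, a score model $\mathsf s$ corresponds to the denoiser $\psi(z)=z+\sigma^2\mathsf s(z)$. The DSM loss is
\[
\ell_\psi(x,y)\coloneqq|\psi(x+\sigma y)-x|^2=\sigma^4\,|\mathsf s(x+\sigma y)+y/\sigma|^2\,.
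\]
Its excess risk over a class $\mathcal M$, which we denote by $\mathrm{Ex}(\psi)$, is $\sigma^4$ times the excess squared $L^2$ error of the score \cite{vincent}.

\begin{theorem}\label{thm:DSM}
Let the parameters be as in Assumption \ref{as:main}.
\begin{enumerate}
\item Suppose that $P_X$ satisfies item 1 of that assumption with $\gamma=0$. Let $\mathcal M$ consist of at most $2^k$ denoisers of class $C^s$ with $\|D^i\psi\|\leq1$ for $0\leq i\leq s$. Any measurable $\hat\psi\in\mathcal M$ that minimizes the empirical DSM loss to within $\epsilon^{\mathrm{opt}}$ satisfies
\[
\E[\mathrm{Ex}(\hat\psi)]\leq C\mathcal L\,\Psi_{n,k}+C\sigma\sqrt{k/(nm)}+\epsilon^{\mathrm{opt}}\,.
\]
\item If $d_*$ is an integer and $d\geq3d_*$, then there is such a class $\mathcal M$ on which every algorithm with values in $\mathcal M$ has $\E[\mathrm{Ex}(\hat\psi)]\geq c\,\Psi_{n,k}$ for some such $P_X$.
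\item Under the hypotheses of \cite[Theorem 4.1]{birrell}, which concern sub-Gaussian data and unbounded $C^{k'+1}$ score models at finitely many fixed noise levels, the conclusion of that theorem holds with $\mathrm{polylog}(n)\,n^{-(k'+1)/d_*}$ replaced by $\mathrm{polylog}(n)\,n^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Items 1 and 2 show that DSM with sufficient reuse is minimax optimal up to $\mathcal L$, simultaneously in $n,k,\sigma$ and $d$. As in \cite{birrell}, the class is not assumed to contain the true denoiser, and the class in item 2 does not contain it. In item 3 the constants depend on the model, the noise levels and $d$, as they do in \cite{birrell}.
\end{remark}

\begin{proof}
We have $\ell_\psi=g_h+|x|^2$ with $h=(|\psi|^2,-2\psi)$, and the term $|x|^2$ cancels from every comparison between denoisers. By the product rule, $h/(2^s+2)$ satisfies Assumption \ref{as:main} with $\gamma=0$. Item 1 now follows from Theorem \ref{thm:upper}.

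For item 2, take the functions $f_\epsilon$ and the distributions from Theorem \ref{thm:lower}. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, define
\[
\psi_\epsilon\coloneqq c_1\Big(-f_\epsilon\,\mathbf e_1+\sqrt{4-f_\epsilon^2}\;\mathbf e_2\Big)\,.
\]
For a small $c_1>0$ depending only on $s$, these denoisers obey the derivative bounds. The data have first coordinates $(1/2,0)$, so
\[
\ell_{\psi_\epsilon}(x,y)=c_1f_\epsilon(x+\sigma y)+4c_1^2+|x|^2\,.
\]
Excess risks are therefore $c_1$ times those in Theorem \ref{thm:lower}.

In item 3, the term to be replaced is the bound used in \cite[Lemmas 3.3--3.4 and Theorem 3.5]{birrell} for the Rademacher complexity of the objective with the noise integrated out. That complexity is subadditive over the noise levels, and it is unaffected by terms that do not involve the model. At a level with noised sample $e^{-ct}x+\widetilde\sigma y$, put $x'=e^{-ct}x/\widetilde\sigma$ and $\psi(z)=z+\widetilde\sigma\,\mathsf s(\widetilde\sigma z)$. The loss becomes $\widetilde\sigma^{-2}|\psi(x'+y)-x'|^2$.

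Condition \eqref{eq:cover} is invariant under scaling, and $x'$ has moments of all orders. The derivatives of $(|\psi|^2,-2\psi)$ of order at most $k'+1$ grow polynomially, uniformly over the model. After division by a constant, Assumption \ref{as:main} therefore holds with $\sigma=1$ and suitable $\gamma$ and $C_*$. For $\sigma=1$ we have $\Psi(n)=n^{-1/2}$, and \eqref{eq:upper1} gives the claim.
\end{proof}

\section{Conclusion}

We have determined the error that remains when low-dimensional data are reused with full-dimensional Gaussian noise. It is given by \eqref{eq:Psi}, up to logarithms, for uniform laws, for stochastic optimization and for DSM. The noise caps the effective ambient dimension at $\sigma^{-2}$. Once $n\geq\sigma^{-d_*}$, it removes the influence of the ambient dimension entirely, up to logarithms, for models with at most $s_*\approx d_*/4$ derivatives.

Several questions are not settled here. We have not optimized the logarithmic factor, and the Monte Carlo term in \eqref{eq:main} is shown to be sharp only for $k\leq d$. Our lower bounds use misspecified classes and supports that satisfy only a covering condition, so better rates are possible for well-specified models or on smooth manifolds.

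\appendix

\section{Construction of the Shattered Set}\label{app:shatter}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
\emph{Multilinear forms.} Define
\[
q_0=\max\{1,\lfloor q/p\rfloor\}\,,\qquad q_1=\max\{1,\lfloor Mq^{1-b}/p\rfloor\}\,,\qquad\mathcal I=\{1,\dots,q_0\}^{b-1}\times\{1,\dots,q_1\}\,.
\]
Then $q_1\leq q_0\leq q$, $q_1\leq Mq^{1-b}$ and $|\mathcal I|\geq(2p)^{-b}M$. Given unit vectors $\mathbf w_\iota\in\{\pm q_0^{-1/2}\}^{q_0}$ and signs $\epsilon_\iota$, for $\iota\in\mathcal I$, define a multilinear form on $(\R^{q_0})^{b+1}$ by
\[
T_\epsilon(y_0,\dots,y_b)\coloneqq\sum_{\iota\in\mathcal I}\epsilon_\iota\,\langle\mathbf w_\iota,y_0\rangle\,y_{1,\iota_1}\cdots y_{b,\iota_b}\,.
\]
It satisfies $T_\epsilon(\mathbf w_\iota,\mathbf e_{\iota_1},\dots,\mathbf e_{\iota_b})=\epsilon_\iota$.

Choose the $\mathbf w_\iota$ and $\epsilon_\iota$ independently and uniformly. At fixed unit vectors, $T_\epsilon$ is a Rademacher sum with variance at most $1/q_0$. The unit sphere has a $\frac1{2(b+1)}$-net with at most $(4b+5)^{q_0}$ points, and $\|T_\epsilon\|$ is at most twice the maximum of $|T_\epsilon|$ over the product of these nets. By Hoeffding's inequality,
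\[
\mathbb P(\|T_\epsilon\|>2t)\leq2(4b+5)^{(b+1)q_0}e^{-q_0t^2/2}\leq1/4
\]
for some $t$ depending only on $b$. We may therefore fix the $\mathbf w_\iota$ so that $\|T_\epsilon\|\leq2t$ for at least three quarters of the sign vectors. Call these sign vectors good.

By the Sauer--Shelah lemma, a family of sign vectors that shatters no set of size at least $|\mathcal I|/2$ has at most $2^{|\mathcal I|-1}$ members. Hence there is $\mathcal I_0\subset\mathcal I$, with $|\mathcal I_0|\geq|\mathcal I|/2$, on which every sign pattern extends to a good one.

\emph{The points.} By a volume comparison, the ball of radius $1/2$ in $\R^p$ contains an $8\sqrt pR$-separated set $\mathcal U$ with $cR^{-p}\leq|\mathcal U|\leq R^{-p}$. Put
\[
\eta=\frac1{2\sqrt{b+1}}\,,\qquad r_l=R\,\big(q^{(l-1)_+}/M\big)^{1/p}\quad(0\leq l\leq b)\,,
\]
so that $r_0=r_1\leq\dots\leq r_b\leq R$. For $u\in\mathcal U$ and $\iota\in\mathcal I_0$, define
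\[
x^\pm_{u,\iota}\coloneqq\big(\tfrac12,\ 0,\ u,\ \pm\eta r_0\mathbf w_\iota,\ \eta r_1\mathbf e_{\iota_1},\ \dots,\ \eta r_b\mathbf e_{\iota_b},\ 0,\dots,0\big)\,.
\]
This uses $2+p+(b+1)q_0\leq2+p+d/2\leq d$ coordinates. There are at least $cMR^{-p}$ pairs, and every point has norm between $1/2$ and $1$.

Let $\mathcal X_*$ be the set of these points. We check that $N(r,\mathcal X_*)\leq(1+2/r)^p$ for all $r>0$.
\begin{itemize}
\item If $r<r_1$, the total number of points is at most $2MR^{-p}=2r_1^{-p}\leq(2/r)^p$.
\item If $r_{l-1}\leq r<r_l$ with $2\leq l\leq b$, the points that share $(u,\iota_l,\dots,\iota_b)$ lie in a ball of radius $r$. There are at most $R^{-p}Mq^{1-l}=r_l^{-p}\leq r^{-p}$ such groups.
\item If $r_b\leq r<R$, the points that share $u$ lie in a ball of radius $r$, and $|\mathcal U|\leq r^{-p}$.
\item If $r\geq R$, cover the ball containing $\mathcal U$ by $(1+2/r)^p$ balls of radius $r/2$. The last $b+1$ blocks together have norm at most $r/2$.
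\end{itemize}
As $\mathcal X_*$ has no point of norm less than $1/2$, this gives \eqref{eq:cover} with $C_*=4$.

\emph{The functions.} Let $\chi:\R^p\to[0,1]$ be smooth, equal to $1$ on $\overline B_{2\sqrt p}$, and supported in the open ball of radius $4\sqrt p$. On $\R^{q_0}$ let
\[
\zeta(y)\coloneqq ye^{-|y|^2/2}=-\nabla e^{-|y|^2/2}\,.
\]
The derivatives of $\zeta$ have operator norms bounded independently of $q_0$. Indeed, a derivative of $e^{-|y|^2/2}$ in $i$ given directions factors over their span and its orthogonal complement.

Given signs on $\mathcal U\times\mathcal I_0$, extend them for each $u$ to a good vector $\epsilon_u$. Denote the blocks of $z$ after its first two coordinates by $z',z_0,\dots,z_b$, and define
\[
f(z)\coloneqq c_2R^s\sum_{u\in\mathcal U}\chi\Big(\frac{z'-u}R\Big)\,T_{\epsilon_u}\big(\zeta(z_0/R),\dots,\zeta(z_b/R)\big)\,.
\]
The summands have disjoint supports. Hence $\|D^jf\|\leq Cc_2R^{s-j}\leq1$ for $j\leq s$, if $c_2$ is small.

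\emph{Their Gaussian averages.} Put $\vartheta=\sigma^2/R^2$, so that $\vartheta q_0\leq1$. A Gaussian integral gives
\[
S_\vartheta\zeta(y)=(1+\vartheta)^{-1-q_0/2}\,e^{-|y|^2/(2+2\vartheta)}\;y\,.
\]
For $|y|\leq1$ the scalar factor is at least $1/(2e)$. The noise is independent across blocks and the forms are multilinear. Therefore
\[
S_{\sigma^2}f(x^\pm_{u,\iota})=\pm\mu'\sum_{u'\in\mathcal U}\pi_{u,u'}\,\epsilon_{u',\iota}\,,\qquad
\pi_{u,u'}\coloneqq S_\vartheta\chi\Big(\frac{u-u'}R\Big)\,.
\]
The number $\mu'$ does not depend on $u$, $\iota$ or the signs, and
\[
\mu'\geq cR^s\prod_{l=0}^b\frac{r_l}R=cR^sM^{-(b+1)/p}q^{\kappa(b+1)/2}\,.
\]
We have $\sum_{u'}\pi_{u,u'}\leq1$. Since $\vartheta\leq1$, Markov's inequality gives $\pi_{u,u}\geq3/4$. It follows that $\epsilon_{u,\iota}\,S_{\sigma^2}f(x^+_{u,\iota})\geq\mu'/2$ for all $u$ and $\iota$.

Let $\mathcal K$ be the convex hull of the vectors $(S_{\sigma^2}f(x^+_{u,\iota}))_{u,\iota}$ obtained from all choices of signs. Its support function is at least $\frac{\mu'}2\|\cdot\|_1$, so $\mathcal K$ contains the cube $[-\mu'/2,\mu'/2]^{\mathcal U\times\mathcal I_0}$. Convex combinations preserve the derivative bounds and the relation $S_{\sigma^2}f(x^-_{u,\iota})=-S_{\sigma^2}f(x^+_{u,\iota})$. They therefore provide the required functions $f_\epsilon$.
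\end{proof}

\end{document}
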